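# How much weaker does alternation make the adversary?

Claude

*Autonomous unpublished manuscript*

## Abstract

In alternating play, each strategy of the learner is charged for the adversary's previous move as well as for its next one. The optimal regret is known for finitely many actions and for bounded convex losses in finite dimension. We determine it, up to logarithmic factors, for every class of bounded functions under Lipschitz losses. If $d_\delta$ is the sequential fat-shattering dimension of the class, the answer is $\sup_\delta \delta\min\{T,d_\delta\}$, a rate that the adversary can force even when some function in the class has zero cost. For $d_\delta\asymp\delta^{-p}$, the alternating regret is polylogarithmic when $p\le1$ and is $\Theta(T^{1-1/p})$, with no logarithmic loss, when $p>1$. Thus alternation improves the exponent of the standard regret exactly when $p<2$. The upper bounds hold in every bounded two-player game against an arbitrary opponent. We also show that Lipschitz losses on an $n$-dimensional ball, convex or not, admit alternating regret $O(n)$ at every horizon.

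## 1 Introduction

Suppose that Alice and Bob repeat a game and take turns revising their mixed strategies. Each strategy of Alice then meets two strategies of Bob, and she has already seen the first. Cevher, Cutkosky, Kavis, Piliouras, Skoulakis and Viano [5] discovered that this breaks the $\Omega(\sqrt T)$ regret barrier, whatever Bob does. With $n$ actions they obtained regret $\tilde O(T^{1/3})$. Tao and Zheng [18] and Zhang [20] have since shown that the optimal bound is $\Theta(\log n)$.

In the games that arise in machine learning, an action is often a function, such as a predictor or a discriminator. The number of actions is then infinite and says nothing about the difficulty of the game.

**Q1:** *In which games does alternation help Alice, and by how much?*

### 1.1 Standard and Alternating Regret over a Function Class

Let $\mathcal F$ be a nonempty class of functions from a set $Z$ to $[0,1]$. Let $\mathrm{Lip}$ be the set of 1-Lipschitz losses $\ell:[0,1]\to[0,1]$. We write $\Delta(\cdot)$ for the finitely supported distributions on a set. For any $h:Z\to[0,1]$, $x\in\Delta(\mathcal F)$ and $y\in\Delta(Z\times\mathrm{Lip})$, put
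$$c(h,y):=\mathbb E_{(z,\ell)\sim y}\,\ell(h(z)),\qquad c(x,y):=\mathbb E_{f\sim x}\,c(f,y).$$

**Algorithm 1** (The alternating protocol). Let $y^0$ be a point mass whose loss is identically zero. In each round $t=1,\dots,T$:

1. The learner selects $x^t\in\Delta(\mathcal F)$.
2. The adversary sees $x^t$ and reveals $y^t\in\Delta(Z\times\mathrm{Lip})$.
3. The learner pays $c(x^t,y^{t-1})+c(x^t,y^t)$.

Write $C_t(f):=\sum_{s\le t}[c(f,y^{s-1})+c(f,y^s)]$. The minimax *alternating regret* is
$$\mathcal R^{\rm alt}_{\mathcal F}(T):=\inf_{\text{learner}}\ \sup_{y^1,\dots,y^T}\left[\sum_{t=1}^T\big(c(x^t,y^{t-1})+c(x^t,y^t)\big)-\inf_{f\in\mathcal F}C_T(f)\right].$$
Charging only for the current move, on both sides, gives the standard regret. That quantity is governed by the sequential fat-shattering dimension [16]. This leads to a precise form of Q1.

**Q2:** *What is the order of $\mathcal R^{\rm alt}_{\mathcal F}(T)$ for a given class $\mathcal F$?*

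### 1.2 Function Classes and Alternating Game-Play

Consider a game in which Alice pays $A(i,z)\in[0,1]$ when she plays $i$ and Bob plays $z$. Take $\mathcal F$ to be the set of rows $A(i,\cdot)$, and let the adversary use only the identity loss. The alternating regret is then Alice's ordinary regret along the play $(x^1,y^1),(x^2,y^1),(x^2,y^2),\dots$. If she observes only her cost vector, she can replace $y^t$ by any strategy that induces it.

Hence **every upper bound on $\mathcal R^{\rm alt}_{\mathcal F}$ holds in the game**. Lower bounds also transfer if the columns of $A$ are closed under composition with $\mathrm{Lip}$. After rescaling, the simplex problem of [5] has this form, with $Z=[0,1]^n$ and $\mathcal F$ the $n$ coordinate functions.

**Remark 1.1.** If both players have alternating regret at most $R$, the empirical distribution of play is an $O((1+R)/T)$-approximate coarse correlated equilibrium. In a zero-sum game its marginals form an approximate Nash equilibrium of the same order [5, 10].

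### 1.3 Our Contribution and Techniques

Let $d_\delta$ be the sequential fat-shattering dimension of $\mathcal F$, and define
$$M_{\mathcal F}(T):=\sup_{0<\delta\le1}\delta\min\{T,d_\delta\}.$$
If some $d_\delta$ is infinite, the alternating regret is linear. For every other class we prove, with a universal constant $C$, that
$$\tfrac12M_{\mathcal F}(T)\ \le\ \mathcal R^{\rm alt}_{\mathcal F}(T)\ \le\ C\,\big(1+M_{\mathcal F}(T)\big)\log^3(2T).$$
The lower bound is elementary, and its adversary always leaves some $f\in\mathcal F$ with zero cost. The upper bound is our main result. It says that, up to logarithms, an unrestricted adversary can do no better.

For polynomial dimension we obtain the following rates. The middle column is from [16].

| $d_\delta\asymp\delta^{-p}$ | Standard regret | Alternating regret |
|---|---|---|
| $0<p<1$ | $\tilde\Theta(\sqrt T)$ | $O(\log T)$ |
| $p=1$ | $\tilde\Theta(\sqrt T)$ | $O(\log^3T)$ |
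| $1<p<2$ | $\tilde\Theta(\sqrt T)$ | $\Theta(T^{1-1/p})$ |
| $p\ge2$ | $\tilde\Theta(T^{1-1/p})$ | $\Theta(T^{1-1/p})$ |

These rates do not follow from the finite case by discretization. Even when $\mathcal F$ has uniform $\delta$-nets of size $\exp(\delta^{-p})$, running [18, 20] on a net gives only $T^{p/(p+1)}$. For $p\ge1$ this is no better than the standard rate. Moreover, a class of finite dimension need not have finite nets.

The proof must combine many scales without losing the cancellation that alternation provides. The tree algorithm of [5] meets a similar obstacle: when the policies below a node change, the costs seen by that node stop alternating. We use a single potential for the whole tree,
$$\Psi(L,a)=3\Phi(L)-\Phi(L+a)-\Phi(L-a).$$
Here $\Phi$ is a nested soft minimum, $L$ is the cumulative cost and $a$ is the latest cost. This potential pays for every round with no error term (Section 3).

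The potential also allows a leaf to change its prediction, provided that the leaf is charged for the change. We can therefore grow the tree online, with leaves whose predictions need not belong to $\mathcal F$. A repair step turns their mixture into a legal strategy, and each repair pays for itself (Section 4).

### 1.4 Further Related Work

Alternating regret arose in the analysis of [19] and was studied against arbitrary opponents in [5, 10]. The closest results are those of [18, 20], which also give the optimal rate $\Theta(n\log(1+T/n))$ for bounded convex losses in dimension $n$. We take from them the idea of correcting a potential by a term that is even in the latest cost. Our $\Psi$ is a finite-difference analogue of Zhang's variance correction. The bounds of [15] concern players who both run alternating mirror descent.

Daskalakis and Golowich [7] gave a proper learner with cumulative loss $\inf_\alpha\{\alpha T+\int_\alpha^1d_\delta\,d\delta\}\cdot\mathrm{polylog}\,T$ for *realizable* regression. Chase and Mehalel [6] obtained $O(d\log T)$ for realizable binary classes of Littlestone dimension $d$. On realizable sequences, cumulative loss is at most alternating regret. Our result therefore extends the rate of [7] to arbitrary sequences under alternation, and removes its logarithmic factors when $p>1$.

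Several tools come from earlier work. Trees of exponential weights appear in [4, 8], and $\Phi$ is the nested logit potential [14]. Experts that guess the mistakes of Littlestone's algorithm [13] come from [2, 16], and weighted covers from [1, 3]. Making a learner proper through fictitious examples and a minimax theorem is due to [11]. That method was extended to several scales in [7], together with a rule for aggregating predictions across scales.

## 2 Preliminaries

Logarithms are natural unless a base is shown, and inequalities between vectors are coordinatewise. Let $N_\delta$ be the least size of a subset of $\mathcal F$ that is a $\delta$-net of $\mathcal F$ in the supremum norm.

### 2.1 Shattering and the Main Results

**Definition 2.1** ([16]). Consider a complete binary tree whose internal nodes carry pairs $(z,s)\in Z\times\mathbb R$. A nonempty $V\subseteq\mathcal F$ *$\delta$-shatters* the tree if each root-to-leaf path admits an $f\in V$ with $f(z)\le s$ at all its left turns and $f(z)\ge s+\delta$ at all its right turns. Let $d_\delta(V)$ be the supremum of the depths of such trees, and let $d_\delta:=d_\delta(\mathcal F)$.

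Littlestone's lower-bound argument [13] survives alternation, as Zhang [20] observed for the simplex.

**Theorem 2.2.** *Every class satisfies $\mathcal R^{\rm alt}_{\mathcal F}(T)\ge M_{\mathcal F}(T)/2$.*

*Proof.* Fix $\delta$ and a shattered tree of depth $\min\{T,d_\delta\}$. The adversary follows a uniformly random path. At a node $(z,s)$, let $\phi(\xi):=\min\{\delta,(\xi-s)_+\}$. It plays $(z,\phi)$ when turning left and $(z,\delta-\phi)$ when turning right. After reaching a leaf it plays zero losses.

Some $f\in\mathcal F$ pays nothing. At every node, the expected value of $c(x^t,y^t)$ is $\delta/2$. All other costs of the learner are nonnegative. ∎

Our first upper bound is for classes with finite nets (Section 3).

**Theorem 2.3.** *For all integers $K,T\ge1$,*
$$\mathcal R^{\rm alt}_{\mathcal F}(T)\le1+2\cdot2^{-K}T+80\left(\sum_{k=1}^K\sqrt{2^{-k}\log(2N_{2^{-k}})}\right)^2.$$

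The main theorem needs only finite dimension (Section 4).

**Theorem 2.4.** *Suppose that $d_\delta<\infty$ for every $\delta>0$. For all integers $K,T\ge1$,*
$$\mathcal R^{\rm alt}_{\mathcal F}(T)\le1+47\cdot2^{-K}T+2000\left(\sum_{k=1}^K\sqrt{2^{-k}(K-k+1)\,d_{2^{-k}}}\right)^2.$$

### 2.2 Consequences

The following statements are proved in Appendix A.

**Corollary 2.5.** *Under the hypothesis of Theorem 2.4, let $M:=\max\{1,M_{\mathcal F}(T)\}$. There is a universal constant $C$ such that*
$$\mathcal R^{\rm alt}_{\mathcal F}(T)\le CM\log^3(2T/M).$$
*If $d_\delta\asymp\delta^{-p}$ as $\delta\to0$, the alternating rates in the table of Section 1.3 hold.*

**Corollary 2.6.**

1. *Let the learner's actions be the unit ball of a norm on $\mathbb R^n$. Let the adversary's actions be all 1-Lipschitz costs from this ball to $[0,1]$. The minimax alternating regret is $\Theta(\min\{n,T\})$. For convex costs, the upper bound holds with pure strategies.*
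2. *Let $\mathcal F$ consist of the functions $[0,1]^n\to[0,1]$ with Hölder $C^\gamma$ norm at most one, where $n$ and $\gamma$ are fixed. Then $\mathcal R^{\rm alt}_{\mathcal F}(T)$ is $\Theta(1)$ for $\gamma>n$, is $O(\log^2T)$ for $\gamma=n$, and is $\Theta(T^{1-\gamma/n})$ for $\gamma<n$.*

By the first item, the factor $\log T$ that is necessary for bounded convex losses [18, 20] disappears for Lipschitz losses. Small shattering dimension alone does not remove it, so the $O(\log T)$ bound for $d_\delta=O(\delta^{-p})$ with $p<1$ is the best possible.

**Proposition 2.7.** *The indicators of single points of $\mathbb N$ satisfy $d_\delta\le1$ for all $\delta$, and have alternating regret $\Omega(\log T)$.*

## 3 The Totally Bounded Case

Fix $K\ge1$ and put $\varepsilon_k:=2^{-k}$ and $r_k:=16\varepsilon_k$. Call temperatures $\tau_1,\dots,\tau_K$ *admissible* if
$$\tau_1\ge\dots\ge\tau_K>0\qquad\text{and}\qquad\sum_{k=1}^K r_k/\tau_k\le1/5.$$

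For each level $k$, let $E_k$ be a finite set with a strictly positive probability vector $w_k$. We regard the *tuples* $e\in E:=E_1\times\dots\times E_K$ as the leaves of a tree of prefixes. Define
$$\mathcal V:=\{v\in\mathbb R^E:\ |v(e)-v(e')|\le r_k\text{ whenever }e_{1:k-1}=e'_{1:k-1},\ 1\le k\le K\}.$$
This set is convex and symmetric about the origin.

**Definition 3.1** (Nested soft minimum). For $L\in\mathbb R^E$, set $\Phi_K(e):=L(e)$ and
$$\Phi_{k-1}(e_{1:k-1}):=-\tau_k\log\sum_{e_k\in E_k}w_k(e_k)\exp\big(-\Phi_k(e_{1:k})/\tau_k\big).$$
Let $\Phi(L):=\Phi_0$, $\pi(L):=\nabla\Phi(L)$ and $Q(L):=-\nabla^2\Phi(L)$. Finally, let
$$\Psi(L,a):=3\Phi(L)-\Phi(L+a)-\Phi(L-a),\qquad q(L,a):=3\pi(L)-2\pi(L-a).$$

The next two lemmas assume admissible temperatures and are proved in Appendix B.

**Lemma 3.2.** *The vector $\pi(L)$ is a probability vector, and $Q(L)\succeq0$. For every $v\in\mathcal V$,*
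$$\pi(L+v)\le\tfrac54\pi(L),\qquad Q(L+v)\preceq\tfrac54Q(L).$$
*For all nonempty sets $G_k\subseteq E_k$,*
$$\Phi(L)\le\max_{e\in G_1\times\dots\times G_K}L(e)+\sum_{k=1}^K\tau_k\log\frac1{w_k(G_k)}.\tag{1}$$

**Lemma 3.3.** *Let $a,b\in\mathcal V$. Then $q:=q(L,a)$ is a probability vector, and the following hold.*

1. $\Psi(L+a+b,b)\ge\Psi(L,a)+q^\top(a+b)$.
2. *If $u\in\mathbb R^E$ and $u\ge|a-b|$, then $\Psi(L+u,b)\ge\Psi(L,a)$.*
3. *If $v\in\mathcal V$ and $v\ge0$, then $\Psi(L+v,a)\ge\Psi(L,a)+q^\top v/8$.*
4. *If $0\le a\le1$, then $\Psi(L,a)\le\Phi(L)+1$.*

To apply these lemmas, assume that $N_{\varepsilon_K}<\infty$; otherwise Theorem 2.3 is trivial. Let $E_k\subseteq\mathcal F$ be a smallest $\varepsilon_k$-net, with uniform weights.

For a tuple $e=(f_1,\dots,f_K)$, let $g_1:=f_1$. For $k\ge2$, let $g_k:=f_k$ if $\|f_k-g_{k-1}\|_\infty\le3\varepsilon_k$, and $g_k:=g_{k-1}$ otherwise. The action attached to $e$ is $f_e:=g_K\in\mathcal F$.

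**Algorithm 2** (Alternating chaining). Start with $L=0$. In round $t$:

1. Set $a(e):=c(f_e,y^{t-1})$, and play the mixture of the $f_e$ with weights $q(L,a)$.
2. Observe $y^t$, set $b(e):=c(f_e,y^t)$, and add $a+b$ to $L$.

*Proof of Theorem 2.3.* Let
$$H_k:=\log(2|E_k|),\qquad\Sigma:=\sum_k\sqrt{r_kH_k},\qquad\tau_k:=5\Sigma\sqrt{r_k/H_k}.$$
Since $H_k$ is nondecreasing, these temperatures are admissible. They satisfy $\sum_k\tau_kH_k=5\Sigma^2$.

For $k\ge2$ we have $\|f_e-g_{k-1}\|_\infty\le6\varepsilon_k$, and $g_{k-1}$ depends only on $e_{1:k-1}$. Also $r_1\ge1$. Hence $a,b\in\mathcal V$ in every round. As $\Psi(0,0)=0$, items 1 and 4 of Lemma 3.3 bound the learner's total cost by $\Phi(L)+1$, for the final $L$.

Given $f\in\mathcal F$, let $e$ consist of nearest points to $f$ in the nets. Then $\|f_k-f_{k-1}\|_\infty\le3\varepsilon_k$ for $k\ge2$, so $f_e=f_K$ and $L(e)\le C_T(f)+2\varepsilon_KT$. Applying (1) with $G_k=\{f_k\}$ bounds the regret by $1+2\varepsilon_KT+5\Sigma^2$, as claimed. ∎

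## 4 The General Case

Assume now only that every $d_\delta$ is finite. Keep $\varepsilon_k$ and $r_k$, and abbreviate $\varepsilon:=\varepsilon_K$, $D_k(V):=d_{\varepsilon_k}(V)$ and $D_k:=D_k(\mathcal F)$. The lemmas of this section are proved in Appendix C.

We use the parameters
$$H_k:=(K-k+1)D_k,\qquad\Sigma:=\sum_{k=1}^K\sqrt{r_kH_k},\qquad\alpha_k:=\frac{4^{k-K}}{32},\qquad\rho_k:=\frac{8^{k-K}}{1280},$$
$$\frac1{\tau_k}:=\frac1{10}\left(\frac1\Sigma\sqrt{\frac{H_k}{r_k}}+\frac{2^{k-K-1}}{r_k}\right).$$
The first summand is omitted if $\Sigma=0$.

**Lemma 4.1.** *These temperatures are admissible. Moreover, $\sum_kr_kD_k\le\Sigma^2$ and $\sum_kr_k\alpha_k\le\varepsilon$. For every $m\ge0$,*
$$\sum_k\tau_k\left(m\log\frac1{1-\rho_k}+D_k\log\frac2{\rho_k\alpha_k}\right)\le m\varepsilon+120\Sigma^2.\tag{2}$$

In place of net points we use predictors whose errors reduce the dimension, as in [13, 16].

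**Lemma 4.2.** *For every level $k$ and every $V\subseteq\mathcal F$ there is a function $\sigma_{k,V}:Z\to[0,1]$ with the following property. For every $z$ and each sign, the set*
$$V^{z,\pm}_k:=\{f\in V:\ \pm(f(z)-\sigma_{k,V}(z))>2\varepsilon_k\}$$
*is empty or satisfies $D_k(V^{z,\pm}_k)\le D_k(V)-1$.*

An *expert* of level $k$ holds a set $V\subseteq\mathcal F$ and a positive weight. The set $E_k$ now indexes the current experts of that level, whose weights sum to one. Distinct experts may hold the same set.

A tuple $e$ holding $V_1,\dots,V_K$ has a *hypothesis* $h_e:Z\to[0,1]$, defined by successive clipping. Let $h^0\equiv1/2$, let $h^k(z)$ be the projection of $\sigma_{k,V_k}(z)$ onto
$$[\,h^{k-1}(z)-4\varepsilon_k,\ h^{k-1}(z)+4\varepsilon_k\,],$$
and set $h_e:=h^K$. This function need not belong to $\mathcal F$.

**Lemma 4.3.** *If two tuples $e,e'$ hold the same sets at levels $1,\dots,k-1$, then $\|h_e-h_{e'}\|_\infty\le r_k$. For every $f\in\mathcal F$ and $z\in Z$,*
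$$|h_e(z)-f(z)|\le2\varepsilon+\sum_{k=1}^Kr_k\,\mathbf 1\big[\,|\sigma_{k,V_k}(z)-f(z)|>2\varepsilon_k\,\big].\tag{3}$$

In particular, the vector $e\mapsto c(h_e,y)$ belongs to $\mathcal V$ for every $y$.

**The operation Split$(y)$.** Each expert of level $k$, with set $V$ and weight $w$, is replaced by the following children.

- One child *stays*. It has set $V$ and weight $(1-\rho_k)w$.
- For each $(z,\ell)$ in the support of $y$ and each sign, one child *moves*. It has set $V_k^{z,\pm}$ and weight $\rho_kw\,y(z,\ell)/2$.

Every new tuple $e$ has a parent tuple $e^-$. Its *penalty* $u(e)$ is the sum of $r_k$ over the levels at which it has just moved. We set $L(e):=L(e^-)+u(e)$.

Write $\mathrm{opt}(y):=\inf_{f\in\mathcal F}c(f,y)$.

**Algorithm 3** (Alternating chaining with repairs). Start with one expert per level, with set $\mathcal F$ and weight one. Set $L:=0$ and $\bar y:=y^0$. At all times, $a(e):=c(h_e,\bar y)$ and $q:=q(L,a)$ are computed from the current state. In round $t$:

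1. **Repair.** While some $y$ satisfies $\sum_eq(e)c(h_e,y)<\mathrm{opt}(y)-19\varepsilon$, choose such a $y$, add
$$v(e):=\big(\mathrm{opt}(y)-c(h_e,y)-3\varepsilon\big)_+$$
to each $L(e)$, and call Split$(y)$.
2. **Play** an $x^t\in\Delta(\mathcal F)$ such that $c(x^t,y)\le\sum_eq(e)c(h_e,y)+20\varepsilon$ for every $y$.
3. **Update.** Observe $y^t$ and set $b(e):=c(h_e,y^t)$. Add $a+b$ to $L$, set $\bar y:=y^t$, and call Split$(y^t)$.

A repair is triggered when the hypotheses claim a cost that no real action attains. Once no repair is possible, Step 2 is feasible by the next lemma, applied to $g(z,\ell):=\sum_eq(e)\ell(h_e(z))$. The lemma is a variant of the minimax theorem of [7].

**Lemma 4.4.** *For every bounded $g:Z\times\mathrm{Lip}\to\mathbb R$,*
$$\inf_{x\in\Delta(\mathcal F)}\sup_y\,[c(x,y)-\mathbb E_yg]=\sup_y\,[\mathrm{opt}(y)-\mathbb E_yg].$$

### 4.1 Proof of Theorem 2.4

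Fix $f\in\mathcal F$. We define *good* experts recursively, for the analysis only. The initial experts are good. A child created by Split$(y)$ is good if its parent is good and one of the following holds.

- It moves, and its set contains $f$.
- It stays, with set $V$ at level $k$, and $\Pr_{(z,\ell)\sim y}\big[|\sigma_{k,V}(z)-f(z)|>2\varepsilon_k\big]\le\alpha_k$.

A tuple is good if all its experts are good. Its *lineage* is the sequence of its ancestor tuples, ending with itself.

**Lemma 4.5.** *After $m$ splits, the good experts of level $k$ have total weight at least*
$$(1-\rho_k)^m(\rho_k\alpha_k/2)^{D_k}.$$
*Along the lineage of a good tuple, the penalties sum to at most $\Sigma^2$. Each step $e^-\to e$ of that lineage, made by Split$(y)$, satisfies*
$$|c(h_{e^-},y)-c(f,y)|\le3\varepsilon+u(e).\tag{4}$$

Consider a moment just after a split, when $t$ rounds and a total of $j$ repairs have been completed. Some of these repairs may belong to round $t+1$. Let $q^s,a^s,b^s$ be the vectors used in Steps 2 and 3 of round $s$, and put
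$$\widehat C_t:=\sum_{s\le t}(q^s)^\top(a^s+b^s).$$
We bound the current value of $\Psi(L,a)$ from both sides.

**Lower bound on the potential.** Initially $\Psi=0$. We first check that a split cannot decrease it.

Copy $L$ and $a$ from parents to children. This preserves $\Phi(L)$ and $\Phi(L\pm a)$, because the weights of each expert's children sum to its own weight. The copied $a$ lies in the new set $\mathcal V$, since tuples with a common prefix have parents with a common prefix of the same length. By Lemma 4.3, the recomputed $a$ also lies in $\mathcal V$ and differs from the copy by at most $u$. Item 2 of Lemma 3.3 now applies.

In a repair, $v$ is nonnegative. It lies in $\mathcal V$ because it is a 1-Lipschitz function of $c(h_e,y)$. The loop condition gives $q^\top v\ge16\varepsilon$. By item 3, each repair raises $\Psi$ by at least $2\varepsilon$.

By item 1, the update in round $s$ raises $\Psi$ by at least $(q^s)^\top(a^s+b^s)$. Therefore
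$$\Psi(L,a)\ge\widehat C_t+2\varepsilon j.\tag{5}$$

**Upper bound on the potential.** Take a good tuple $e$, and evaluate all past vectors along its lineage. Let $U_{\rm rep}$ and $U_{\rm upd}$ be its total penalties from repairs and from updates. Their sum $U$ is at most $\Sigma^2$. The value $L(e)$ has four contributions.

- The penalties contribute $U$.
- By (4) and $\mathrm{opt}(y)\le c(f,y)$, each repair charge $v$ is at most the penalty of the split that follows it. These charges contribute at most $U_{\rm rep}$.
- By (4), $\sum_{s\le t}b^s\le\sum_{s\le t}c(f,y^s)+3\varepsilon t+U_{\rm upd}$.
- We have $a^1=0$. By Lemma 4.3, $a^{s+1}-b^s$ is at most the sum of the penalties between plays $s$ and $s+1$. Hence $\sum_{s\le t}a^s\le\sum_{s\le t}c(f,y^{s-1})+3\varepsilon t+U_{\rm upd}+U$.

Adding them gives $L(e)\le C_t(f)+6\varepsilon t+4\Sigma^2$.

There have been $t+j$ splits. Apply (1) to the sets of good experts, and use Lemma 4.5, inequality (2) and item 4 of Lemma 3.3. This yields
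$$\Psi(L,a)\le1+C_t(f)+6\varepsilon t+4\Sigma^2+(t+j)\varepsilon+120\Sigma^2.\tag{6}$$

**Conclusion.** Together, (5) and (6) give
$$\widehat C_t-C_t(f)+\varepsilon j\le1+7\varepsilon t+124\Sigma^2.\tag{7}$$
Since $\widehat C_t\ge0$ and $C_t(f)\le2t$, this bounds $j$. Thus every repair loop terminates and the algorithm is well defined.

By Step 2, the learner's total cost is at most $\widehat C_T+40\varepsilon T$. By (7), its regret against $f$ is at most $1+47\varepsilon T+124\Sigma^2$. The algorithm does not depend on $f$, and $\Sigma^2=16\big(\sum_k\sqrt{2^{-k}H_k}\big)^2$. The theorem follows. ∎

## 5 Conclusion

Under Lipschitz losses, alternation reduces an arbitrary adversary, up to logarithmic factors, to one that leaves some action with zero cost. For classes with dimension $\delta^{-p}$ this produces two thresholds. The regret is polylogarithmic exactly when $p\le1$, and its exponent improves on that of the standard regret exactly when $p<2$. Determining the logarithmic factors for every class remains open, in particular at $p=1$.

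**Limitations.** Our algorithms are not computationally efficient in general. The upper bounds hold for all bounded games, but Theorem 2.2 uses nonlinear losses, and a particular game can be easier. For example, the unit Euclidean ball with linear costs of norm at most one has regret $O(\log T)$ in every dimension [5], although its shattering dimension is large.

## A Omitted Proofs of Section 2

### A.1 Proof of Corollary 2.5

Note that $M\le T$. If $T\le2M$, the trivial regret bound $2T$ suffices. Otherwise let $K\ge1$ be the largest integer with $2^{-K}T>M$. For $1\le k\le K$,
$$2^{-k}\min\{T,d_{2^{-k}}\}\le M<2^{-k}T,$$
so $2^{-k}d_{2^{-k}}\le M$. Also $2^{-K}T\le2M$ and $K\le\log_2(T/M)$. Theorem 2.4 now bounds the regret by $1+94M+2000MK^3$, which proves the first claim.

Suppose that $d_\delta\asymp\delta^{-p}$ and $T\ge2$. The sum in Theorem 2.4 is at most a constant times
$$\sum_{k\le K}2^{k(p-1)/2}\sqrt{K-k+1}.$$

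For $p>1$ this is $O(2^{K(p-1)/2})$, and $K=\lceil(\log_2T)/p\rceil$ gives regret $O(T^{1-1/p})$. Theorem 2.2 with $\delta=T^{-1/p}$ gives the matching lower bound.

For $p<1$ the sum is $O(\sqrt K)$, and for $p=1$ it is $O(K^{3/2})$. In both cases take $K=\lceil\log_2T\rceil$. ∎

### A.2 Proof of Corollary 2.6

*Item 1.* Let $Z$ be the set of permitted costs, and let $\mathcal F$ consist of the evaluations at points of the ball. The set $Z$ is closed under composition with $\mathrm{Lip}$, so the regret in question is $\mathcal R^{\rm alt}_{\mathcal F}(T)$.

A volume comparison gives $N_\delta\le(3/\delta)^n$. Theorem 2.3 with $2^K\ge T$ then gives regret $O(n)$, and $2T$ is always an upper bound. For convex costs, replacing a mixed strategy by its mean cannot increase its cost.

A maximal $1/2$-separated subset of the ball has at least $2^n$ points, again by volume. For any nonempty subset $W$ of these points, the cost $\min\{1/2,\mathrm{dist}(\cdot,W)\}$ is $0$ on $W$ and $1/2$ on the other points. Repeated halving gives $d_{1/2}\ge n$, and Theorem 2.2 applies.

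*Item 2.* By [12], $\log N_\delta=O(\delta^{-n/\gamma})$. Apply Theorem 2.3 with $2^K\asymp T^{\min\{1,\gamma/n\}}$ to get the upper bounds.

For small $\delta$, rescaling a fixed smooth bump gives $\Omega(\delta^{-n/\gamma})$ bumps of height $\delta$ with separated supports, such that the sum of any subfamily belongs to $\mathcal F$. Thus $d_\delta=\Omega(\delta^{-n/\gamma})$, and Theorem 2.2 gives the lower bounds. ∎

### A.3 Proof of Proposition 2.7

Only one function is nonzero at any given point, so $d_\delta\le1$.

The adversary uses the losses $\xi\mapsto(1+s\xi)/2$ with $s\in[-1,1]$. We subtract the constant $1/2$ from these losses, which does not affect regret. For large $T$, let $m$ be the largest integer with $(2m+1)4^m\le T$.

The adversary runs $4^m$ independent trials, each at a new point $z$, and uses $s=0$ afterwards. A trial is scheduled to play $s=-\frac12,0,-\frac12,0,\dots$ for $2m$ rounds. Before each scheduled round a fair coin is tossed. On tails, the adversary plays $s=1$ and then $s=0$, and abandons the trial.

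Every trial ends with $s=0$. Hence the learner's cost in round $t$ is $(s^{t-1}+s^t)/2$ times its mass on the indicator of the current point, where $s^0:=0$. Given the past, $s^{t-1}+s^t$ has nonnegative expectation in each of the cases $s^{t-1}\in\{0,-\frac12,1\}$. So the learner's expected total cost is nonnegative.

Each trial is completed with probability $4^{-m}$, so some trial is completed with probability at least $1/2$. The indicator of its point has total cost $-m/2$. The indicator of an unused point always has cost zero. The expected regret is therefore at least $m/4=\Omega(\log T)$. ∎

## B Omitted Proofs of Section 3

### B.1 Proof of Lemma 3.2

The chain rule gives
$$\pi(L)(e)=\prod_{k=1}^Kw_k(e_k)\exp\left(\frac{\Phi_{k-1}(e_{1:k-1})-\Phi_k(e_{1:k})}{\tau_k}\right).$$
The $k$-th factor sums to one over $e_k$, so $\pi(L)$ is a probability vector.

Each node value is a monotone function of the entries of $L$ below that node, and it commutes with adding a constant. Replace $L$ by $L+v$. The changes in $\Phi_{k-1}(e_{1:k-1})$ and $\Phi_k(e_{1:k})$ then both lie between the minimum and the maximum of $v$ over tuples with prefix $e_{1:k-1}$. They therefore differ by at most $r_k$. Consequently $\log\pi(e)$ changes by at most
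$$\sum_kr_k/\tau_k\le1/5<\log(5/4).$$

For the Hessian, fix a direction $\zeta\in\mathbb R^E$. Draw $e\sim\pi(L)$ and put $\zeta_k:=\mathbb E[\zeta(e)\mid e_{1:k}]$. Differentiating the recursion in direction $\zeta$ gives $\Phi_k'=\zeta_k$ and
$$-\Phi_{k-1}''=\mathbb E[-\Phi_k''\mid e_{1:k-1}]+\tau_k^{-1}\mathrm{Var}(\zeta_k\mid e_{1:k-1}).$$
Put $\tau_0^{-1}:=0$. Orthogonality of martingale increments yields
$$\begin{aligned}\zeta^\top Q(L)\zeta&=\sum_k\tau_k^{-1}\,\mathbb E(\zeta_k-\zeta_{k-1})^2=\sum_k(\tau_k^{-1}-\tau_{k-1}^{-1})\,\mathbb E(\zeta_K-\zeta_{k-1})^2\\&=\sum_k(\tau_k^{-1}-\tau_{k-1}^{-1})\min_g\sum_e\pi(L)(e)\big(\zeta(e)-g(e_{1:k-1})\big)^2,\end{aligned}$$
where $g$ ranges over real functions of the prefix.

All coefficients in the last sum are nonnegative. Each minimum is nonnegative, and is monotone and homogeneous in $\pi(L)$. Hence $Q(L)\succeq0$, and $\pi(L+v)\le\frac54\pi(L)$ implies $Q(L+v)\preceq\frac54Q(L)$.

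Finally, restricting the sum in Definition 3.1 to $G_k$ gives
$$\Phi_{k-1}(e_{1:k-1})\le\max_{e_k\in G_k}\Phi_k(e_{1:k})+\tau_k\log\frac1{w_k(G_k)}.$$
Iterating over $k$ proves (1). ∎

### B.2 Proof of Lemma 3.3

The entries of $q$ sum to one, and Lemma 3.2 gives $\frac12\pi(L)\le q\le3\pi(L)$.

*Item 1.* For $b\in\mathcal V$, let
$$g(b):=\Psi(L+a+b,b)=3\Phi(L+a+b)-\Phi(L+a+2b)-\Phi(L+a).$$
By Lemma 3.2 with $v=-b$,
$$\nabla^2g(b)=4Q(L+a+2b)-3Q(L+a+b)\succeq\left(4-\tfrac{15}4\right)Q(L+a+2b)\succeq0.$$
So $g$ is convex on $\mathcal V$. We also have $g(-a)=\Psi(L,a)$ and $\nabla g(-a)=q$. The tangent inequality at $-a$ is the claim.

*Item 2.* For $s\in[0,1]$, put $L_s:=L+su$ and $a_s:=a+s(b-a)\in\mathcal V$. Write $\pi_0:=\pi(L_s)$ and $\pi_\pm:=\pi(L_s\pm a_s)$, so that $\pi_\pm\le\frac54\pi_0$. Then
$$\begin{aligned}\frac d{ds}\Psi(L_s,a_s)&=(3\pi_0-\pi_+-\pi_-)^\top u-(\pi_+-\pi_-)^\top(b-a)\\&\ge\big(3\pi_0-2\max\{\pi_+,\pi_-\}\big)^\top u\ \ge\ \tfrac12\pi_0^\top u\ \ge\ 0.\end{aligned}$$

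*Item 3.* Apply the last display with $b=a$ and $u=v$. Since $-sv\in\mathcal V$, we have $\pi_0\ge\frac45\pi(L)\ge\frac4{15}q$. The derivative is therefore at least $\frac2{15}q^\top v\ge\frac18q^\top v$.

*Item 4.* Monotonicity gives $\Phi(L+a)\ge\Phi(L)$ and $\Phi(L-a)\ge\Phi(L)-1$. ∎

## C Omitted Proofs of Section 4

### C.1 Proof of Lemma 4.1

Both $D_k$ and $2^k(K-k+1)$ are nondecreasing for $1\le k\le K$. Hence so are $H_k/r_k$ and $1/\tau_k$. Also $\sum_kr_k/\tau_k\le(1+1)/10$, which proves admissibility.

Next, $\sum_kr_kD_k\le\sum_kr_kH_k\le\Sigma^2$. Since $r_k=16\cdot2^{K-k}\varepsilon$,
$$\sum_kr_k\alpha_k=\tfrac\varepsilon2\sum_k2^{k-K}\le\varepsilon.$$

The second summand in $1/\tau_k$ gives $\tau_k\le320\cdot4^{K-k}\varepsilon$. Therefore
$$\sum_k\tau_k\log\frac1{1-\rho_k}\le\sum_k2\tau_k\rho_k\le\tfrac\varepsilon2\sum_k2^{k-K}\le\varepsilon.$$

The first summand gives $\tau_kH_k\le10\Sigma\sqrt{r_kH_k}$, which is trivial when $H_k=0$. So $\sum_k\tau_kH_k\le10\Sigma^2$. Finally,
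$$\log\frac2{\rho_k\alpha_k}=\log81920+(K-k)\log32\le12(K-k+1).$$
These estimates give (2). ∎

### C.2 Proof of Lemma 4.2

For $V=\emptyset$, take $\sigma_{k,V}\equiv0$. Otherwise fix $z$, and write $D:=D_k(V)$ and $V_s:=\{f\in V:f(z)\ge s\}$. Define
$$\sigma:=\sigma_{k,V}(z):=\sup\{s\in[0,1]:V_s\ne\emptyset,\ D_k(V_s)=D\}.$$
The set on the right contains $0$.

If $V_k^{z,+}$ is nonempty, then $\sigma+2\varepsilon_k<1$ and $V_k^{z,+}\subseteq V_{\sigma+2\varepsilon_k}$. Its dimension is less than $D$ by the definition of $\sigma$.

The set $V_{\sigma-\varepsilon_k}$ is nonempty and has dimension $D$. Suppose that $V_k^{z,-}$ were also nonempty with dimension $D$. Joining shattered trees of these two sets below the root $(z,\sigma-2\varepsilon_k)$ would give $D_k(V)\ge D+1$, a contradiction. ∎

### C.3 Proof of Lemma 4.3

The value $h^k(z)$ lies between $h^{k-1}(z)$ and $\sigma_{k,V_k}(z)$, so it belongs to $[0,1]$. Moreover,
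$$\|h_e-h^{k-1}\|_\infty\le\sum_{l\ge k}4\varepsilon_l\le8\varepsilon_k.$$
Since $h^{k-1}$ depends only on $V_1,\dots,V_{k-1}$, the first claim follows.

For (3), say that level $k$ *errs* if its indicator equals one. We claim that $|h^k(z)-f(z)|\le2\varepsilon_k$ if none of the levels $1,\dots,k$ errs. This holds for $k=0$, with $\varepsilon_0=1$. Suppose that it holds for $k-1$. Then the clipping interval at level $k$ contains $f(z)$, so projecting onto it does not increase the distance to $f(z)$. This proves the claim.

If no level errs, the error of $h_e(z)$ is at most $2\varepsilon$. If $k$ is the first level that errs, the error is at most $4\varepsilon_k+8\varepsilon_k\le r_k$. ∎

### C.4 Proof of Lemma 4.4

We use three classical results.

- *Grothendieck's criterion* [9]. A bounded set $B\subseteq\ell_\infty(J)$ is relatively weakly compact if, for all sequences $\phi_m\in B$ and $j_n\in J$, the two iterated limits of $\phi_m(j_n)$ agree whenever both exist.
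- *Krein's theorem.* In a Banach space, the norm-closed convex hull of a relatively weakly compact set is weakly compact.
- *Sion's theorem* [17]. Consider a separately affine and separately continuous function on a product of two convex subsets of topological vector spaces. If the first set is compact, the minimum over it commutes with the supremum over the second.

Let $J:=Z\times\mathrm{Lip}$, and let $B$ consist of the functions $(z,\ell)\mapsto\ell(f(z))$ with $f\in\mathcal F$. Suppose that both iterated limits of $\ell_n(f_m(z_n))$ exist. By the Arzelà–Ascoli theorem and a diagonal argument, pass to subsequences along which $\ell_n\to\ell$ uniformly and the limits
$$\beta:=\lim_m\lim_nf_m(z_n),\qquad\beta':=\lim_n\lim_mf_m(z_n)$$
exist. The original iterated limits are $\ell(\beta)$ and $\ell(\beta')$, so it suffices to prove that $\beta=\beta'$.

Suppose that $\beta-\beta'=3\delta>0$. Choosing sufficiently large indices alternately from the two sequences, we can arrange that
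$$f_m(z_n)\ge\beta'+2\delta\quad(m\le n),\qquad f_m(z_n)\le\beta'+\delta\quad(m>n).$$
For every $D$, binary search among $f_1,\dots,f_{2^D}$ then gives a $\delta$-shattered tree of depth $D$. This contradicts $d_\delta<\infty$. The case $\beta<\beta'$ is symmetric.

Thus the closed convex hull $\bar B$ of $B$ is weakly compact. Apply Sion's theorem to $(\phi,y)\mapsto\mathbb E_y[\phi-g]$ on $\bar B\times\Delta(J)$, with $\Delta(J)\subseteq\ell_1(J)$. We have $\min_{\phi\in\bar B}\mathbb E_y\phi=\mathrm{opt}(y)$. Every element of $\bar B$ is a uniform limit of cost functions of strategies in $\Delta(\mathcal F)$. The lemma follows. ∎

### C.5 Proof of Lemma 4.5

The set of a good expert contains $f$, so its dimension is defined and nonnegative. Fix $k$, put $\theta:=\rho_k\alpha_k/2$, and let
$$W:=\sum_{\text{good experts }(V,w)\text{ of level }k}w\,\theta^{D_k(V)}.$$
Initially $W=\theta^{D_k}$. Consider a good expert $(V,w)$ during Split$(y)$.

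- If its staying child is good, that child contributes $(1-\rho_k)w\theta^{D_k(V)}$ to the new value of $W$.
- Otherwise, $f\in V_k^{z,+}\cup V_k^{z,-}$ with $y$-probability greater than $\alpha_k$. The good moving children then have total weight at least $\theta w$. By Lemma 4.2 each has dimension at most $D_k(V)-1$. Together they contribute at least $w\theta^{D_k(V)}$.

After $m$ splits we therefore have $W\ge(1-\rho_k)^m\theta^{D_k}$. Since $\theta\le1$, the total good weight is at least $W$.

Along a good lineage, each move at level $k$ lowers the dimension, so there are at most $D_k$ such moves. The penalties thus sum to at most $\sum_kr_kD_k\le\Sigma^2$.

Finally, average (3) for the tuple $e^-$ over $y$, and use that all losses are 1-Lipschitz. A level that stays contributes at most $r_k\alpha_k$, and a level that moves contributes at most $r_k$. Since $\sum_kr_k\alpha_k\le\varepsilon$, this gives (4). ∎
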